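# A short convergence proof for linesearches that combine descent and negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Avelino, Moguerza, Olivares and Prieto proved that a backtracking search along a suitable combination of descent and negative curvature directions has only second-order critical limit points. We give a short proof of this theorem. It expands the objective function at a single point and needs no estimate of the steplengths. The objective only has to be twice continuously differentiable, and the original conditions on the search directions are replaced by a weaker one. For a compact initial level set, and under the original conditions on directions, weights and radii, we also obtain the convergence results for the Newton-based and trust-region scaling methods of those authors. The trust-region case requires no characterization of the subproblem solution.

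**Keywords** Line search · Negative curvature · Second-order critical points

**AMS Subject Classification** 65K05 · 90C26 · 90C30

## 1 Introduction

We consider linesearch methods for the problem

$$\min_x f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and possibly nonconvex. A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite.

Methods that reach such points by means of negative curvature have a long history. McCormick [6] and Moré and Sorensen [7] search along a curve built from two directions. Mukai and Polak [8] give another early second-order method. Forsgren, Gill and Murray [4] work with a linear combination of two directions, while Gould et al. [5] select one of them in each iteration. Complexity bounds for related algorithms are given by Royer and Wright [10] and by Curtis and Robinson [3].

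Avelino, Moguerza, Olivares and Prieto [1] allow several directions, which are scaled and added before a single backtracking search. Their main result [1, Theorem 2] gives conditions on the combined direction under which all limit points are second-order critical, assuming a compact level set and a Lipschitz continuous Hessian. Its proof derives a lower bound on the steplengths, separately for iterations dominated by the gradient and by negative curvature.

Our purpose is to show that these estimates can be omitted. We take limits of the directions together with the iterates. If the limit point is not second-order critical, some trial step passes the linesearch test strictly for the limiting pair. By continuity the same step passes in infinitely many iterations, which forces more decrease in $f$ than is available.

The ingredients are classical. The persistence of a strictly acceptable Armijo step is a device familiar from the work of Polak [9], and limits of search directions appear in the standard analysis of gradient-related methods (see Bertsekas [2]). Comparing a trust-region step with steps along a descent direction and a negative curvature direction follows Shultz, Schnabel and Byrd [11]. Our contribution is a single condition, (10) below, that lets these ideas prove the theorem of [1] and cover both of its algorithms.

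Section 2 recalls the algorithms. Section 3 proves the theorem and applies it to them. Section 4 compares the argument with earlier ones, and Sect. 5 concludes.

## 2 Description of the algorithms

Write $g=\nabla f$, $H=\nabla^2 f$, $g_k=g(x_k)$, $H_k=H(x_k)$ and $\lambda_k=\lambda_{\min}(H_k)$. Norms are Euclidean. Define the continuous function

$$M(x,d)=g(x)^Td+\min\big(0,\,d^TH(x)d\big). \tag{2}$$

Fix $\xi\in(0,1)$ and $\sigma\in(0,1/2)$. Given $x_k$ and a direction $d_k$, the next iterate is $x_{k+1}=x_k+\zeta_kd_k$, where $\zeta_k$ is the largest $t\in\{1,\xi,\xi^2,\dots\}$ such that

$$f(x_k+td_k)\le f(x_k)+\sigma M(x_k,td_k). \tag{3}$$

This is the linesearch of [1]. We omit the stopping test, so the sequence of iterates is infinite.

The main theorem does not depend on how $d_k$ is produced. In the two algorithms of [1] it has the form

$$d_k=D_ka_k, \tag{4}$$

where the columns of $D_k$ are descent and negative curvature directions and $a_k$ is a vector of weights. We take the algorithms in the forms analyzed in Lemmas 2 and 3 of [1].

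- The *Newton-based scaling method* (**NSM**) obtains the weights from safeguarded Newton steps. Only the safeguards, listed in Sect. 3.1, matter for convergence.
- The *trust-region scaling method* (**TRSM**) takes $a_k$ to be a global solution of

$$\min_{\|a\|\le\Delta_k}Q_k(D_ka),\qquad\text{where } Q_k(d)=g_k^Td+\tfrac12d^TH_kd. \tag{5}$$

## 3 Convergence properties

The continuous function

$$\mu(x)=\max\big(\|g(x)\|^2,\,-\lambda_{\min}(H(x))\big) \tag{6}$$

is nonnegative and vanishes exactly at the second-order critical points. We write $\mu_k=\mu(x_k)$. Some statements use the following assumption.

**A1** The level set $\mathcal S_0=\{x:f(x)\le f(x_0)\}$ is compact.

Theorem 2 of [1] assumes A1, Lipschitz continuity of $H$, and the existence of positive constants $\kappa_g,\gamma_g,\kappa_H,\gamma_H$ such that, for all $k$,

$$g_k^Td_k\le0, \tag{7}$$

$$\|d_k\|\le\kappa_g\|g_k\|,\quad g_k^Td_k\le-\gamma_g\|g_k\|^2\qquad\text{if }\|g_k\|^2\ge-\lambda_k, \tag{8}$$

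$$\|d_k\|\le\kappa_H|\lambda_k|^{1/2},\quad g_k^Td_k+d_k^TH_kd_k\le-\gamma_H|\lambda_k|\qquad\text{otherwise.} \tag{9}$$

We only require positive constants $\kappa,\gamma$ such that, for all $k$,

$$g_k^Td_k\le0,\qquad \|d_k\|\le\kappa\,\mu_k^{1/2},\qquad M(x_k,d_k)\le-\gamma\mu_k. \tag{10}$$

Conditions (7)–(9) imply (10) with $\kappa=\max(\kappa_g,\kappa_H)$ and $\gamma=\min(\gamma_g,\gamma_H)$. Indeed, $\mu_k=\|g_k\|^2$ in (8) and $\mu_k=|\lambda_k|$ in (9), while $M(x_k,d_k)$ is the smaller of $g_k^Td_k$ and $g_k^Td_k+d_k^TH_kd_k$.

We start with the usual observation behind the finiteness of a second-order linesearch (compare [6, 7]).

**Lemma 1** *If $g(x)^Td\le0$ and $M(x,d)<0$, then $f(x+td)<f(x)+\sigma M(x,td)$ for all sufficiently small $t>0$.*

*Proof* Let $\psi(t)=f(x+td)-f(x)-\sigma M(x,td)$. If $g(x)^Td<0$, then $\psi(t)=(1-\sigma)\,t\,g(x)^Td+o(t)$. Otherwise $g(x)^Td=0$ and $d^TH(x)d<0$, so $\psi(t)=(\tfrac12-\sigma)\,t^2d^TH(x)d+o(t^2)$. In either case the leading term is negative. □

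**Theorem 1** *Let $f$ be twice continuously differentiable and let the directions satisfy (10), as they do under (7)–(9). Then every linesearch terminates, and every limit point of $\{x_k\}$ is second-order critical.*

*If A1 also holds, then limit points exist, $\mu_k\to0$, and the distance from $x_k$ to the set of second-order critical points tends to zero.*

*Proof* If $\mu_k=0$, then $d_k=0$ and $t=1$ passes the test (3). If $\mu_k>0$, the linesearch terminates by Lemma 1. Since $\zeta_k\le1$ and $g_k^Td_k\le0$, we have $M(x_k,\zeta_kd_k)\le\zeta_k^2M(x_k,d_k)$, and hence

$$f(x_{k+1})\le f(x_k)-\sigma\gamma\,\zeta_k^2\mu_k. \tag{11}$$

Let $x^*$ be a limit point. The nonincreasing sequence $f(x_k)$ then converges to $f(x^*)$, so $\zeta_k^2\mu_k\to0$ by (11). By the bound on $\|d_k\|$, there is a subsequence along which $(x_k,d_k)\to(x^*,d^*)$ for some $d^*$.

Suppose that $\mu(x^*)>0$. Taking limits in (10) gives $g(x^*)^Td^*\le0$ and $M(x^*,d^*)<0$. By Lemma 1 we can fix a trial step $t=\xi^l$ with

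$$f(x^*+td^*)<f(x^*)+\sigma M(x^*,td^*).$$

Both sides are continuous in $(x^*,d^*)$, so this $t$ passes (3) for all large $k$ in the subsequence. For these $k$ we have $\zeta_k\ge t$, and therefore $\zeta_k^2\mu_k\ge t^2\mu_k\to t^2\mu(x^*)>0$. This contradiction shows that $\mu(x^*)=0$.

Under A1 the iterates stay in the compact set $\mathcal S_0$. Every subsequence thus has a further subsequence converging to a zero of $\mu$, which gives the remaining claims. □

Theorem 1 contains [1, Theorem 2]. As in the proof given there, convergence to second-order critical points is a statement about limit points; we do not assert that the limit point is unique. Since $\mu_k\to0$ under A1, the stopping test of [1], namely $\|g_k\|\le\omega_*$ and $\lambda_k\ge-\omega_*$, is met after finitely many iterations for any $\omega_*>0$.

We turn to the two algorithms, under the conditions that [1] places on the columns of $D_k$. For fixed positive constants $\beta_1,\dots,\beta_4$, each column is a *descent direction* $v$ or a *negative curvature direction* $\bar v$, meaning that

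$$g_k^Tv\le-\beta_1\|g_k\|^2,\qquad\|v\|\le\beta_2\|g_k\|, \tag{12}$$

$$g_k^T\bar v\le0,\qquad\bar v^TH_k\bar v\le\beta_3\min(0,\lambda_k),\qquad\|\bar v\|\le\beta_4|\min(0,\lambda_k)|^{1/2}. \tag{13}$$

There is a descent direction whenever $g_k\ne0$, and a negative curvature direction whenever $\lambda_k<0$. One column may play both roles. The number of columns is bounded independently of $k$ (by $n$ in [1]), and we do not need them to be linearly independent.

Every column has norm at most $\max(\beta_2,\beta_4)\,\mu_k^{1/2}$. Both algorithms use bounded weights, so the second inequality in (10) holds for both. If $\mu_k=0$, then $d_k=0$ and (10) is trivial. It remains to check the first and third inequalities when $\mu_k>0$.

### 3.1 The Newton-based scaling method

The safeguards of [1] involve fixed positive constants $\kappa_\alpha,\bar\gamma,\delta_1$. In an iteration with $\mu_k>0$ they read as follows.

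1. All weights lie in $[0,\kappa_\alpha]$.
2. If $\|g_k\|^2\ge-\lambda_k$, some descent direction has weight at least $\bar\gamma$.
3. Otherwise, some negative curvature direction has weight at least $\bar\gamma$. Moreover, after the columns of zero weight are removed from $D_k$,
$$\lambda_{\max}(D_k^TH_kD_k)\le\delta_1\max_{\bar v}\bar v^TH_k\bar v,$$
where the maximum is over the negative curvature directions.

**Lemma 2** *Under the conditions on the columns and safeguards 1–3, the directions of* **NSM** *satisfy (10).*

*Proof* The weights are nonnegative and every column has a nonpositive inner product with $g_k$, so $g_k^Td_k\le0$. In case 2, (12) gives

$$M(x_k,d_k)\le g_k^Td_k\le-\bar\gamma\beta_1\mu_k.$$

In case 3 we have $\|a_k\|\ge\bar\gamma$, and (13) gives

$$M(x_k,d_k)\le d_k^TH_kd_k\le\lambda_{\max}(D_k^TH_kD_k)\,\|a_k\|^2\le-\delta_1\beta_3\bar\gamma^2\mu_k.\qquad\square$$

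### 3.2 The trust-region scaling method

As in [1], the radii satisfy $0<\bar\Delta\le\Delta_k\le\tilde\Delta$ for fixed $\bar\Delta,\tilde\Delta$. Under A1, choose $K>0$ such that $\|H(x)\|\le K$ on $\mathcal S_0$.

**Lemma 3** *Under A1 and the conditions on the columns and radii, the directions of* **TRSM** *satisfy (10).*

*Proof* Suppose that $x_k\in\mathcal S_0$. Since $-a_k$ is feasible in (5), we have $Q_k(d_k)\le Q_k(-d_k)$, that is, $g_k^Td_k\le0$.

Let $\tau=\min\big(\bar\Delta,\ \beta_1/(K\beta_2^2)\big)$. Giving weight $\tau$ to one column $w$ and zero to the others is feasible in (5). Since $\min(0,s)\le s/2$ for every real $s$, it follows that

$$M(x_k,d_k)\le Q_k(d_k)\le Q_k(\tau w)\qquad\text{for every column } w.$$

If $\mu_k=\|g_k\|^2$, take a descent direction $v$. By (12),

$$Q_k(\tau v)\le\big(-\tau\beta_1+\tfrac12\tau^2K\beta_2^2\big)\mu_k\le-\tfrac12\tau\beta_1\mu_k.$$

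If $\mu_k=-\lambda_k$, take a negative curvature direction $\bar v$. By (13), $Q_k(\tau\bar v)\le-\tfrac12\tau^2\beta_3\mu_k$.

Thus (10) holds in iteration $k$, with constants independent of $k$. Then (11) holds in that iteration, so $x_{k+1}\in\mathcal S_0$, and the result follows by induction. □

Theorem 1 and Lemmas 2 and 3 give the convergence results of [1] for the two algorithms.

**Corollary 1** *Let $f$ be twice continuously differentiable and assume A1. Under the hypotheses of Lemma 2 for* **NSM**, *or those of Lemma 3 for* **TRSM**, *all conclusions of Theorem 1 hold.*

## 4 Comparison with earlier proofs

### 4.1 The steps that are avoided

The proof in [1] bounds the Taylor remainder through the Lipschitz constant of $H$ and computes a threshold steplength in each of the regimes (8) and (9). It then converts these thresholds into the hypothesis of a preliminary convergence theorem. In our proof the two regimes are merged by (10), and no threshold is computed.

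The closest arguments that we know for a merely continuous Hessian are those of McCormick [6] and Moré and Sorensen [7] for curvilinear searches. They distinguish whether or not the steplengths stay away from zero. If they do not, $f$ is expanded at the last rejected step, about the moving point $x_k$, and the remainders must be controlled as $k$ varies. Our proof needs neither this alternative nor the rejected step. Its only expansion is the one in Lemma 1, at a fixed point and along a fixed line, which is needed in any case to show that the linesearch terminates.

The short analyses in [3] concern steps of fixed length or steps computed from upper-bounding models. Those in [10] concern a cubic acceptance test and specific directions. Both use a Lipschitz continuous Hessian, and neither covers the linesearch (3) under (7)–(9).

The saving is largest for **TRSM**. To verify (7)–(9), the proof of [1, Lemma 3] treats interior solutions, boundary solutions and the hard case of (5), using multipliers, generalized inverses and a spectral decomposition. Condition (10) only asks for decrease in $M$. Because $M(x_k,\cdot)\le Q_k$, it is enough to compare $d_k$ with $-d_k$ and with a multiple of one column.

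### 4.2 A uniform bound on the steplengths

The proof in [1] also shows, as a by-product, that the steplengths are bounded away from zero. Nothing above uses this fact. For completeness we recover it under our weaker hypotheses, by a condensed form of the estimate in [1].

**Proposition 1** *If $f$ is twice continuously differentiable and A1 and (10) hold, then $\inf_k\zeta_k>0$ and $\sum_k\mu_k<\infty$.*

*Proof* Let $p=-g_k^Td_k\ge0$, $q=-\min(0,d_k^TH_kd_k)\ge0$ and $c=\kappa^2/\gamma$. By (10), $\|d_k\|^2\le c(p+q)$. Hence $d_k^TH_kd_k\le Kcp-q$: the left side equals $-q$ if it is nonpositive, and otherwise $q=0$.

The sequences $x_k$ and $d_k$ are bounded, and $H$ is uniformly continuous on bounded sets. So there is $t_0\in\big(0,1/(Kc+1)\big]$ such that $\|H(x_k+td_k)-H_k\|\le(1-2\sigma)/c$ for all $k$ and all $t\in[0,t_0]$. For such $t$, Taylor's theorem gives

$$\begin{aligned}
f(x_k+td_k)-f(x_k)&\le-tp+\tfrac12t^2\big(Kcp-q+(1-2\sigma)(p+q)\big)\\
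&\le-\tfrac12tp-\sigma t^2q\;\le\;\sigma M(x_k,td_k).
\end{aligned}$$

Therefore $\zeta_k\ge\xi t_0$. Summing (11), with $f$ bounded below on $\mathcal S_0$, gives $\sum_k\mu_k<\infty$. □

## 5 Conclusions

The convergence theorem of [1] follows from one Taylor expansion and the continuity of the linesearch test, without a Lipschitz condition on the Hessian. The search direction must not point uphill, must be of order at most $\mu_k^{1/2}$, and must predict a decrease of at least a fixed multiple of $\mu_k$. With a compact level set, both scaling methods of [1] meet these requirements under their original safeguards. The same three inequalities are all that must be checked for any other rule that combines directions before the linesearch (3).
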